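\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The exact asymptotic constant in the local tail bound\\ for polynomials on the discrete cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a polynomial of degree at most $d$ in independent symmetric Bernoulli variables, with $\EE P^2 \leq 1$. Klartag and Sodin showed that its $e^{-r}$ and $e^{-r-1}$ quantiles differ by $O_d(r^{d/2-1})$. For every fixed $d$, we find the best constant in this bound as $r \to \infty$. It is strictly larger than the constant given by the Gaussian limit. We also show that, up to the symmetries of the cube, every asymptotically extremal polynomial is close in $L^2$ to the normalised elementary symmetric polynomial in a number of variables proportional to $r$.
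\end{abstract}

\subsubsection{}
The subject of this note is the spacing between high quantiles of a polynomial on the discrete cube. Hypercontractivity limits the size of such a quantile, while a local tail bound limits the distance between two neighbouring ones. We find the asymptotics of the largest possible distance, and the polynomials which produce it.

\medskip
Let $\mu$ be the uniform probability measure on $\{-1,1\}^n$, and let $X$ have law $\mu$. All polynomials are multilinear, so that they can also be evaluated at points of $\RR^n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the norm of $L^q(\mu)$. By Bonami's inequality (\cite{B}, \cite[Theorem 9.21]{O}), a polynomial $Q$ of degree at most $k$ satisfies
\begin{equation}\label{eq:bonami}
\|Q\|_q \leq q^{k/2} \|Q\|_2 \qquad (q \geq 2).
\end{equation}
Given a polynomial $P$ of degree at most $d$, denote by $a_r$ any number such that
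\[ \PP(P(X) > a_r) \leq e^{-r} \leq \PP(P(X) \geq a_r). \]
If $\|P\|_2 \leq 1$, then (\ref{eq:bonami}) shows that $a_r$ grows at most like $r^{d/2}$. Klartag and Sodin \cite{KS} proved the corresponding bound on the increments, which had been conjectured by Keller and Klein: with a universal constant $C$,
\begin{equation}\label{eq:KS}
a_{r+1} - a_r \leq C^d \left( \frac rd + 1 \right)^{\frac d2 - 1} \|P\|_2 \qquad (r \geq 1).
\end{equation}
The linear case goes back to Devroye and Lugosi \cite{DL}, who developed an argument from \cite{BKS} and obtained explicit, non-optimal constants. Refinements of the linear case, with applications to halfspaces, are in \cite{KK}.

\medskip
The power of $r$ in (\ref{eq:KS}) is optimal, so what remains to be improved is the constant. For $d \geq 1$ and $s > 0$, set
\[ \Delta_d(r,s) = \sup \, (a_{r+s} - a_r), \]
the supremum being over all $n$, all $P$ of degree at most $d$ with $\|P\|_2 \leq 1$, and all choices of the quantiles. A natural candidate for the extremum is the normalised elementary symmetric (Krawtchouk) polynomial
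\[ K_n(x) = \binom nd^{-1/2} \sum_{1 \leq i_1 < \dots < i_d \leq n} x_{i_1} \cdots x_{i_d}. \]
As $n \to \infty$, it converges in law to the normalised Hermite polynomial of a Gaussian variable. For this limit,
\begin{equation}\label{eq:gauss}
a_{r+s} - a_r \sim \gamma_d \, s \, (2r)^{\frac d2 - 1} \quad (r \to \infty), \qquad \text{where} \quad \gamma_d = \frac{d}{\sqrt{d!}}.
\end{equation}
It turns out that one always does better by keeping $n$ proportional to $r$. To state the result, let
\[ I(b) = \frac{1+b}2 \log(1+b) + \frac{1-b}2 \log(1-b) = \sum_{k \geq 1} \frac{b^{2k}}{2k(2k-1)} \qquad (|b| \leq 1), \]
and for $0 < b \leq 1$ define
\begin{equation}\label{eq:Phi}
N(b) = 1 + \left\lfloor \frac{s}{2 \artanh b} \right\rfloor, \qquad \Phi(b) = 2 \, b^{d-1} \, I(b)^{1 - \frac d2} \, N(b),
\end{equation}
with $N(1) = 1$. Put $\Phi(0) = \lim_{b \to 0} \Phi(b) = 2^{d/2-1} s$. The function $\Phi$ is upper semicontinuous on $[0,1]$, so it attains its maximum.

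\begin{theorem}\label{thm:main}
For every fixed $d \geq 1$ and $s > 0$,
\[ \lim_{r \to \infty} \frac{\Delta_d(r,s)}{r^{d/2-1}} = c_d(s), \qquad \text{where} \quad c_d(s) = \gamma_d \max_{0 \leq b \leq 1} \Phi(b). \]
\end{theorem}

The Gaussian constant in (\ref{eq:gauss}) is $\gamma_d \Phi(0)$. It is always strictly smaller than $c_d(s)$, because for integers $k \to \infty$
\begin{equation}\label{eq:strict}
\Phi\left(\tanh \frac{s}{2k}\right) = \Phi(0) \left( 1 + \frac 1k + O(k^{-2}) \right).
\end{equation}
For example, take $s = 1$. The maximum is attained at $b = 1$ for $d = 1,2$, and at $b = \tanh \frac12$ for $d = 3$. Thus
\[ c_1(1) = 2\sqrt{\log 2}, \qquad c_2(1) = 2 \sqrt 2, \qquad c_3(1) = 3.1409\ldots, \]
whereas the Gaussian constants are $1/\sqrt2$, $\sqrt 2$ and $\sqrt 3$. Our second result describes all the extremal sequences.

\begin{theorem}\label{thm:rigid}
Fix $d \geq 1$ and $s > 0$. Let $r_j \to \infty$, and let $P^{(j)}$ be polynomials of degree at most $d$ with $\|P^{(j)}\|_2 \leq 1$, whose quantiles satisfy $a_{r_j+s} - a_{r_j} \sim c_d(s) \, r_j^{d/2-1}$. Then there are a maximum point $b \in (0,1]$ of $\Phi$ and integers $n_j \sim r_j / I(b)$ such that, along a subsequence and after permuting the variables and changing their signs,
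\[ \| P^{(j)} - K_{n_j} \|_2 \longrightarrow 0. \]
\end{theorem}

Kirshner and Samorodnitsky \cite{KiS} showed that Krawtchouk polynomials have nearly the heaviest tails among polynomials of a given degree and $L^2$-norm. Such estimates do not determine $a_{r+s} - a_r$, which in the extremal case is smaller than $a_r$ by a factor of order $r$. For sums of i.i.d.\ variables, the tail at this scale is described by the Bahadur--Rao theorem \cite{BR}: it is geometric for lattice variables and exponential otherwise. The main step of our proof is a similar dichotomy for arbitrary polynomials, valid on a suitable part of the tail event. It comes together with a mean-field equation, in the spirit of Chatterjee--Dembo \cite{CD} and Eldan--Gross \cite{EG}, which links the lattice spacing to the gradient of $P$.

\medskip
Section~\ref{s:lower} contains the examples. Sections~\ref{s:lemmas} and~\ref{s:upper} show that they cannot be beaten. In Section~\ref{s:last} we treat polynomials with small influences, and prove that for $s=1$ the upper bound of Theorem~\ref{thm:main} holds, up to a universal factor, for all $r \geq 2d$.

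\subsubsection{}\label{s:lower}
We start with the lower bound, which also explains (\ref{eq:Phi}). The integer $N(b)$ counts the gaps between consecutive values of $K_n$ that fit between the two quantiles.

\begin{lemma}\label{lem:lower}
For all $b \in (0,1)$ outside a countable set, one can choose $n = n(r) \sim r/I(b)$ so that the quantiles of $K_n$ satisfy
$a_{r+s} - a_r \geq (\gamma_d \Phi(b) - o(1)) \, r^{d/2-1}$ as $r \to \infty$.
\end{lemma}

Since $\Phi$ is left-continuous on $(0,1]$, this gives $\liminf r^{1-d/2} \Delta_d(r,s) \geq c_d(s)$.

\begin{proof}
Put $y = \artanh b$ and $N = N(b)$. We assume that $s/(2y)$ is not an integer and that $\log(1+b)/y$ is irrational. In particular, $\eta = s - 2(N-1)y > 0$.

On the cube, the elementary symmetric polynomials obey the recurrence
\[ (j+1) e_{j+1} = e_1 e_j - (n-j+1) e_{j-1}. \]
Hence $d! \, n^{-d} e_d$ is a polynomial of degree $d$ in $z = e_1/n$, which has the parity of $d$ and converges to $z^d$ coefficientwise. Let $t(n,k)$ be the value of $K_n$ at a point with exactly $k$ negative coordinates, and let $\rho(n,k) = -\log \PP(K_n(X) \geq t(n,k))$.

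Suppose that $n \to \infty$ and $k/n \to (1-b)/2$, that is, $z \to b$. By the above, $t(n,k+1)$ is eventually the largest value of $K_n$ below $t(n,k)$, and
\begin{equation}\label{eq:step}
t(n,k) - t(n,k+1) \sim 2 \gamma_d \, b^{d-1} n^{d/2-1}.
\end{equation}
Moreover, the event $\{K_n \geq t(n,k)\}$ coincides with $\{e_1 \geq n-2k\}$ for odd $d$, and with $\{|e_1| \geq n-2k\}$ for even $d$. As $\sum_{l \leq k} \binom nl \sim \frac{1+b}{2b} \binom nk$, we obtain $\rho(n,k) \sim n I(b)$ and, for fixed integers $p,q$,
\begin{equation}\label{eq:shift}
\rho(n+p,k-q) - \rho(n,k) \longrightarrow p \log(1+b) + 2qy.
\end{equation}

The sequence $\rho(n, \lfloor n(1-b)/2 \rfloor)$ tends to infinity with bounded increments, so it comes within a bounded distance of every large $r$. The limits in (\ref{eq:shift}) are dense in $\RR$. Thus, after changing $n$ and $k$ by bounded amounts, we have $r < \rho(n,k) < r + \eta/2$. By (\ref{eq:shift}) again, $\rho(n,k-N+1) < r+s$ for large $r$. Consequently $a_r \leq t(n,k+1)$ and $a_{r+s} \geq t(n,k-N+1)$. It remains to apply (\ref{eq:step}) $N$ times.
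\end{proof}

\subsubsection{}\label{s:lemmas}
For the upper bound, we first find a part of the tail event on which the gradient of $P$ is nearly constant. In this section and the next, $d$ and $s$ are fixed and $r \to \infty$. The dimension $n$ may depend on $r$ in an arbitrary way. We write $x^{(i)}$ for the point $x$ with its $i$-th coordinate flipped, and $\partial_i f(x) = x_i (f(x) - f(x^{(i)}))/2$. For multilinear polynomials this is the usual partial derivative.

For a probability measure $\nu$ on the cube with barycentre $m$, let
\[ \alpha(\nu) = \max_{|\xi| = 1} \int |\langle \xi, x - m \rangle| \, d\nu. \]
By the subadditivity of Shannon entropy,
\begin{equation}\label{eq:bary}
\nu \leq e^{\rho} \mu \quad \Longrightarrow \quad \frac{|m|^2}2 \leq \sum_i I(m_i) \leq \int \log \frac{d\nu}{d\mu} \, d\nu \leq \rho.
\end{equation}
The next lemma is a discrete-time variant of Eldan's decomposition of measures by stochastic localisation \cite{E}. We need the weight to vary slowly along the edges of the cube.

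\begin{lemma}\label{lem:loc}
Let $\nu_0 \leq e^{r+s} \mu$ be a probability measure, and let $B \subseteq \{-1,1\}^n$. There is a positive function $w$ on the cube such that the probability measure $\nu$ proportional to $w \nu_0$ satisfies
\[ \nu \leq e^{r + o(r)} \mu, \qquad \nu(B) \geq \nu_0(B) - o(1), \qquad \alpha(\nu) = o(\sqrt r), \]
and the numbers $\beta_i = \max_x |\log w(x) - \log w(x^{(i)})|$ satisfy $\sum_i \beta_i^2 = o(1)$.
\end{lemma}

\begin{proof}
Let $k = \lceil r^{1/8} \rceil$. We construct a martingale of probability measures $\nu_0, \dots, \nu_k$, with barycentres $m^0, \dots, m^k$. Given $\nu_j$, choose a unit vector $\xi^j$ attaining $\alpha(\nu_j)$, and put
\[ \zeta_j(x) = \langle \xi^j, x - m^j \rangle, \qquad f_j^\pm = \frac{1 \pm \tanh(r^{-1/4} \zeta_j)}2, \qquad p^\pm = \int f_j^\pm \, d\nu_j. \]
Let $\nu_{j+1} = f_j^\pm \nu_j / p^\pm$ with probability $p^\pm$. Then $\nu_j = w_j \nu_0 / Z_j$, where $w_j = f_0^\pm \cdots f_{j-1}^\pm \leq 1$, and $Z_j$ is the probability of the chosen sequence of $j$ signs. In particular, $\EE \log(1/Z_k) \leq k \log 2$. By (\ref{eq:bary}),
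\[ \sum_{j<k} \EE |m^{j+1} - m^j|^2 \leq \EE |m^k|^2 \leq 2(r+s+k). \]
On the other hand, $t \tanh t \geq |t| - 1$. Hence the expectation of $|\langle \xi^j, m^{j+1} - m^j \rangle|$, given the first $j$ signs, equals
\[ \int \zeta_j \tanh(r^{-1/4} \zeta_j) \, d\nu_j \geq \alpha(\nu_j) - r^{1/4}. \]
It follows that $\EE \alpha(\nu_j) = O(r^{7/16})$ for some non-random $j < k$. With probability $1 - o(1)$ we then have both $\alpha(\nu_j) \leq r^{15/32}$ and $Z_j \geq 4^{-k}$. Since $\EE \nu_j(B) = \nu_0(B)$, one of these outcomes also satisfies $\nu_j(B) \geq \nu_0(B) - o(1)$. Take $w = w_j$ for this outcome.

Finally, the functions $\log(1 \pm \tanh t)$ are $2$-Lipschitz. Therefore $\beta_i \leq 4 r^{-1/4} \sum_{l<j} |\xi^l_i|$, and $|\beta| \leq 4k r^{-1/4} = o(1)$.
\end{proof}

The concentration of linear functions extends to polynomials. Below we allow polynomials with values in a Euclidean space of any dimension; matrices carry the Hilbert--Schmidt norm. Inequality (\ref{eq:bonami}) remains valid for them, by the triangle inequality in $L^{q/2}$. If $Q$ is $k$-homogeneous, the Cauchy--Schwarz inequality gives
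\begin{equation}\label{eq:eval}
|Q(z)| \leq \frac{|z|^k}{\sqrt{k!}} \, \|Q\|_2 \qquad (z \in \RR^n).
\end{equation}

\begin{lemma}\label{lem:mf}
Let $\nu \leq e^{2r} \mu$ be a probability measure with barycentre $m$ and with $\alpha(\nu) = o(\sqrt r)$. For each fixed $k$, uniformly over vector-valued polynomials $Q$ of degree at most $k$ with $\|Q\|_2 \leq 1$,
\[ \|Q - Q(m)\|_{L^2(\nu)} = o(r^{k/2}). \]
\end{lemma}

\begin{proof}
We use induction on $k$. The case $k=0$ is trivial, and in the induction step we may assume that $Q$ is $k$-homogeneous. For $r \geq 4$ and any function $f$,
\begin{equation}\label{eq:transfer}
\|f\|_{L^4(\nu)} \leq \|f\|_{L^r(\nu)} \leq e^2 \|f\|_r.
\end{equation}
Also $|m|^2 \leq 4r$ by (\ref{eq:bary}). So (\ref{eq:bonami}) and (\ref{eq:eval}) yield $\|Q - Q(m)\|_{L^4(\nu)} = O(r^{k/2})$. By H\"older's inequality, it suffices to prove the lemma with the $L^1(\nu)$-norm.

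We apply the usual decoupling by a random partition. For $J \subseteq \{1,\dots,n\}$, let $Q_J$ be the sum of the terms of $Q$ having exactly one variable in $J$. Then $\|Q_J\|_2 \leq 1$, and the average of $Q_J$ over all $J$ is $k 2^{-k} Q$. It is thus enough to treat $Q_J$. Write $Q_J(x) = A(x) x_J$, where $x_J = (x_i)_{i \in J}$, and $A$ is a matrix-valued $(k-1)$-homogeneous polynomial in the variables outside $J$, with $\|A\|_2 \leq 1$. Setting $R = A - A(m)$, we have
\[ Q_J(x) - Q_J(m) = R(x) x_J + A(m) (x-m)_J. \]
Let $Y(x) = |R(x) x_J| / |R(x)|$, with $0/0 = 0$. Applying (\ref{eq:bonami}) in the variables $x_J$ alone gives $\|Y\|_r \leq \sqrt r$. By (\ref{eq:transfer}) and the induction hypothesis,
\[ \int |R(x) x_J| \, d\nu \leq \|Y\|_{L^2(\nu)} \|R\|_{L^2(\nu)} = o(r^{k/2}). \]
For the second term, let $\Gamma$ be a standard Gaussian vector. Then
\[ \int |A(m)(x-m)_J| \, d\nu = \sqrt{\frac\pi2} \, \EE \int |\langle A(m)^T \Gamma, (x-m)_J \rangle| \, d\nu \leq 2 \alpha(\nu) \, |A(m)|, \]
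which is $o(r^{k/2})$ by (\ref{eq:eval}).
\end{proof}

The proof of (\ref{eq:KS}) in \cite{KS} applies the log-Sobolev inequality to a function supported in the tail event. We use the same device. To avoid losing a constant factor, we work directly with the tensorisation of entropy. Define $H$ on $[-\infty,\infty]$ by $H(y) = \sqrt{I(\tanh y)}$. For finite $y$,
\[ H(y)^2 = y^2 \int_0^1 \frac{t \, dt}{\cosh^2(ty)}. \]
On $(0,\infty)$ the function $H$ increases, while $H(y)/y$ strictly decreases from $1/\sqrt2$ to $0$. Hence
\begin{equation}\label{eq:H}
H(y+z) \leq H(y) + H(z), \qquad H(y) \leq \min(|y|, \sqrt{\log 2}), \qquad H\Big(\log \frac pq\Big) \leq \frac{2|p-q|}{p},
\end{equation}
the last for $p > 0$ and $q \geq 0$. If $h \geq 0$ is supported in a set of measure at most $e^{-r}$, then
\begin{equation}\label{eq:tensor}
r \int h^2 \, d\mu \leq \int h^2 \log \frac{h^2}{\|h\|_2^2} \, d\mu \leq \sum_i \int_{\{h>0\}} H\Big( \log \frac{h(x)}{h(x^{(i)})} \Big)^2 h(x)^2 \, d\mu.
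\end{equation}
The first inequality is Jensen's. The second is the tensorisation inequality \cite[Chapter 4]{BLM}: the entropy of $h^2$ is at most the sum over $i$ of its average entropy in the variable $x_i$. The $i$-th term on the right is exactly this average.

\subsubsection{}\label{s:upper}
Consider now a sequence $r \to \infty$, and polynomials $P$ of degree at most $d$ with $\|P\|_2 \leq 1$, for which
\[ r^{1-d/2} (a_{r+s} - a_r) \longrightarrow g > 0. \]
The limit is finite by (\ref{eq:KS}). We must show that $g \leq c_d(s)$, and analyse the case of equality. We pass to subsequences freely. In this section, constants $c, C > 0$ may depend on the sequence, but not on $r$. Set
\[ F = r^{1-d/2}(P - a_r), \qquad U = \{F > 0\}, \qquad B = \{P \geq a_{r+s}\} \subseteq U. \]
Then $e^{-r-s} \leq \mu(B) \leq \mu(U) \leq e^{-r}$. Apply Lemma~\ref{lem:loc} to $\nu_0 = \mu(\,\cdot \mid U)$ and $B$, obtaining $w$, $\beta$ and $\nu$. Let $m$ be the barycentre of $\nu$, and let $v = \nabla F(m)$. Changing the signs of the variables, we assume that $v_i \geq 0$ for all $i$. Since $\|\nabla P\|_2^2 \leq d$, Lemma~\ref{lem:mf} gives
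\begin{equation}\label{eq:grad}
\int |\nabla F - v|^2 \, d\nu = o(r).
\end{equation}
By (\ref{eq:bary}), $|m| = O(\sqrt r)$. Let $P_d$ be the $d$-homogeneous part of $P$. Applying (\ref{eq:eval}) to the homogeneous parts of $\nabla P$, we see that $|v - r^{1-d/2} \nabla P_d(m)| = O(1)$, and that we may assume
\begin{equation}\label{eq:MV}
\frac{|m|}{\sqrt r} \to M, \qquad \frac{|v|}{\sqrt r} \to V, \qquad \text{where} \quad V \leq \gamma_d M^{d-1}.
\end{equation}

Let $\vartheta \geq 0$, and let $\chi \geq 0$ be a function vanishing on $(-\infty,0]$, with $\chi(F) \not\equiv 0$. Denote by $\tilde\nu$ the probability measure proportional to $e^{\vartheta F} \chi(F)^2 \nu$. Applying (\ref{eq:tensor}) to $h = \sqrt w \, e^{\vartheta F/2} \chi(F)$ and using (\ref{eq:H}), we get
\begin{equation}\label{eq:master}
r \leq \sum_i \int H_i^2 \, d\tilde\nu, \qquad H_i = \min \left\{ \sqrt{\log 2}, \ H(\vartheta \partial_i F) + \beta_i + \frac{4 |\partial_i (\chi \circ F)|}{\chi(F)} \right\}.
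\end{equation}
First take $\vartheta = 0$ and $\chi(t) = \min(t_+, L)$, where $L \in \{1, \infty\}$. In view of (\ref{eq:grad}),
\[ (r - o(1)) \int \min(F,L)^2 \, d\nu \leq 64 \sum_i \min(v_i, L)^2 + o(r). \]
The case $L = \infty$ shows that the laws of $F$ under $\nu$ are tight. We may thus assume that they converge weakly to a probability measure $\lambda$ on $[0,\infty)$. Since $\nu(B) \geq e^{-s} - o(1)$,
\begin{equation}\label{eq:mass}
\lambda([g,\infty)) \geq e^{-s}.
\end{equation}
The case $L = 1$ now gives, for large $r$,
\begin{equation}\label{eq:nondeg}
\sum_i \min(v_i,1)^2 \geq c r.
\end{equation}

Flipping the $i$-th coordinate shifts $F$ by about $2v_i$, and nearly preserves the weight $w$. This leads to the following approximate invariance.

\begin{lemma}\label{lem:balance}
Fix a smooth function $\varphi$ on $\RR$ with compact support in $(0,\infty)$, and put
\[ \eps_i(\varphi) = \int \big[ (1-m_i) \varphi(F) - (1+m_i) \varphi(F - 2v_i) \big] \, d\nu. \]
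Then $\sum_i \eps_i(\varphi)^2 = o(r)$.
\end{lemma}

\begin{proof}
For every real $\omega$, the vector $\int (x-m) e^{\mathrm i \omega F} d\nu$ has norm at most $2\alpha(\nu)$. Write $\varphi(t) = \int \hat\varphi(\omega) e^{\mathrm i \omega t} d\omega$. It follows that for arbitrary real numbers $t_i$,
\[ \Big( \sum_i \Big| \int (x_i - m_i) \varphi(F - t_i) \, d\nu \Big|^2 \Big)^{1/2} \leq 2 \alpha(\nu) \int |\hat\varphi| = o(\sqrt r). \]
So we may replace $m_i$ by $x_i$ in the definition of $\eps_i(\varphi)$. By (\ref{eq:grad}), we may then replace $v_i$ by $\partial_i F$. When $x_i = 1$ we have $F - 2\partial_i F = F(x^{(i)})$, so the resulting expression is
\begin{multline*}
\int \big[ (1-x_i) \varphi(F(x)) - (1+x_i) \varphi(F(x^{(i)})) \big] \, d\nu \\
= \int (1-x_i) \varphi(F(x)) \left[ 1 - \frac{w(x^{(i)})}{w(x)} 1_U(x^{(i)}) \right] d\nu.
\end{multline*}
Here we substituted $x^{(i)}$ for $x$ in the second term, and used that $\varphi(F)$ vanishes outside $U$. Suppose that $\varphi$ is supported in $[\delta,\infty)$, with $\delta > 0$. If $x_i = -1$, $F(x) \geq \delta$ and $x^{(i)} \notin U$, then $\partial_i F(x) \leq -\delta/2$, whence $|\partial_i F(x) - v_i| \geq \delta/2$. The last integral is therefore bounded in absolute value by $C_\varphi (\beta_i + \|\partial_i F - v_i\|_{L^2(\nu)})$. The squares of these bounds sum to $o(r)$.
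\end{proof}

Lemma~\ref{lem:balance} gives one relation for each coordinate, and all these relations concern the same measure $\lambda$. This forces the mean-field equation $m_i \approx \tanh(\theta v_i)$.

\begin{lemma}\label{lem:structure}
There are a number $\theta \in (0,\infty]$ and sets $G = G(r) \subseteq \{1,\dots,n\}$, non-empty for large $r$, such that
\begin{equation}\label{eq:bad}
\sum_{i \notin G} \big( m_i^2 + \min(v_i,1)^2 \big) = o(r), \qquad \min_{i \in G} v_i = O(1),
\end{equation}
and the following holds. Suppose that $i = i(r) \in G$, and that $(v_i,m_i) \to (u,b) \in [0,\infty] \times [-1,1]$ along a subsequence.
\begin{enumerate}
\item[(a)] If $u > 0$, then $b = \tanh(\theta u)$. If also $u < \infty$, then $\lambda(E + 2u) = e^{-2\theta u} \lambda(E)$ for all Borel sets $E \subseteq (0,\infty)$.
\item[(b)] If $u = 0$, then $\theta < \infty$ and $m_i/v_i \to \theta$. Moreover, the restriction of $\lambda$ to $(0,\infty)$ is a multiple of $e^{-\theta t} dt$.
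\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\varphi_1, \varphi_2, \ldots$ dense in $C_c^\infty(0,\infty)$ for the norm $\sup |\varphi| + \sup |\varphi'|$. By Lemma~\ref{lem:balance}, if $\ell = \ell(r)$ tends to infinity slowly enough, the numbers $\eta_i = \max_{l \leq \ell} |\eps_i(\varphi_l)|$ satisfy $\ell^2 \sum_i \eta_i^2 = o(r)$. Define
\[ \sigma_i = |m_i| + \min(v_i,1), \qquad G = \{ i : \sigma_i > \ell \eta_i \}, \qquad \theta = \liminf_{t \to \infty} \frac{-\log \lambda((t,\infty))}{t}. \]
The first part of (\ref{eq:bad}) is immediate. With (\ref{eq:nondeg}) it gives $\#(G) \geq cr/2$, and the second part follows because $|v|^2 = O(r)$.

Now let $i, u, b$ be as in the statement. Then $\eps_i(\varphi_l) = o(\sigma_i)$ for every $l$. Recall from (\ref{eq:mass}) that $\lambda((0,\infty)) > 0$. If $u < \infty$, passing to the limit gives
\[ (1-b) \lambda(E) = (1+b) \lambda(E + 2u) \qquad (E \subseteq (0,\infty)). \]
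In particular $b \neq -1$. If $0 < u < \infty$, iteration yields
\[ \lambda((2ku,\infty)) = \left( \frac{1-b}{1+b} \right)^k \lambda((0,\infty)) \qquad (k = 1,2,\ldots). \]
Thus $b > 0$ and $\theta = \artanh(b)/u > 0$, as required.

If $u = 0$, then $b = 0$ and $\sigma_i \to 0$. Taylor's formula gives
\[ \eps_i(\varphi) = 2 v_i \int \varphi'(F) \, d\nu - 2 m_i \int \varphi(F) \, d\nu + O(\sigma_i^2). \]
Any limit point $(u',b')$ of $(v_i,m_i)/\sigma_i$ therefore satisfies $u' + |b'| = 1$ and $u' \int \varphi' d\lambda = b' \int \varphi \, d\lambda$ for all $\varphi \in C_c^\infty(0,\infty)$. Hence $u' \neq 0$, and on $(0,\infty)$ the measure $\lambda$ has a density proportional to $e^{-b't/u'}$. As $\lambda$ is finite, $b'/u' > 0$, and by the definition of $\theta$ we have $b'/u' = \theta$. This proves (b).

By (\ref{eq:bad}), at least one of these two cases occurs, so $\theta > 0$. Finally, if $u = \infty$, tightness gives $(1-b) \int \varphi_l \, d\lambda = 0$ for all $l$. Thus $b = 1 = \tanh(\theta u)$.
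\end{proof}

The last ingredient is that the barycentre accounts for all of the entropy.

\begin{lemma}\label{lem:entropy}
We have $\sum_{i \in G} I(m_i) = r + o(r)$.
\end{lemma}

\begin{proof}
The upper bound follows from (\ref{eq:bary}). For the lower bound, suppose first that $\theta = \infty$. By Lemma~\ref{lem:structure} and compactness, $m_i \to 1$ uniformly in $i \in G$. Apply (\ref{eq:master}) with $\vartheta = 0$ and $\chi(t) = \min(t_+,1)$. The indices outside $G$ contribute $o(r)$, by (\ref{eq:grad}), (\ref{eq:mass}) and (\ref{eq:bad}). Each $i \in G$ contributes at most $\log 2 = (1+o(1)) I(m_i)$. The claim follows.

Now let $\theta < \infty$. Apply (\ref{eq:master}) with $\vartheta = \theta$ and $\chi(t) = (L - |t-L|)_+$, where $L$ is large and fixed. By Lemma~\ref{lem:structure}, the non-zero measure $e^{\theta t} d\lambda(t)$ is periodic on $(0,\infty)$. Therefore
\[ \int \chi(t)^2 e^{\theta t} \, d\lambda \geq c L^3, \qquad \int_{[0,2L]} e^{\theta t} \, d\lambda \leq C L, \]
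with $c, C$ independent of $L$. It follows that $\limsup \int \chi(F)^{-2} d\tilde\nu \leq C L^{-2}$. Both $\tilde\nu$ and $\chi(F)^{-2} \tilde\nu$ are bounded by $C_L \nu$, and
\[ H_i \leq H(\theta v_i) + \frac{4 v_i}{\chi(F)} + \beta_i + \Big( \theta + \frac{4}{\chi(F)} \Big) |\partial_i F - v_i|. \]
So (\ref{eq:grad}) and the triangle inequality give
\[ \sqrt r \leq \Big( \sum_i H(\theta v_i)^2 \Big)^{1/2} + \frac{C|v|}{L} + o(\sqrt r). \]
Since $L$ is arbitrary, $\sum_i H(\theta v_i)^2 \geq r - o(r)$. By (\ref{eq:bad}), the indices outside $G$ contribute $o(r)$ to this sum. By Lemma~\ref{lem:structure} and compactness, $H(\theta v_i)^2 = (1+o(1)) I(m_i)$ uniformly in $i \in G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $i \in G$ with the smallest $v_i$, and pass to a subsequence along which $(v_i,m_i) \to (u,b)$. Here $u < \infty$. Let
\[ \Lambda = \frac{u}{H(\theta u)} = \frac{u}{\sqrt{I(b)}} \quad \text{if } u > 0, \qquad \Lambda = \frac{\sqrt2}{\theta} \quad \text{if } u = 0. \]
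The function $t \mapsto t/H(\theta t)$ is strictly increasing on $(0,\infty)$. Thus Lemma~\ref{lem:structure} and compactness show that, uniformly in $i \in G$,
\begin{equation}\label{eq:uniform}
v_i^2 \geq (\Lambda^2 - o(1)) \, I(m_i), \qquad m_i \geq b - o(1).
\end{equation}
By Lemma~\ref{lem:entropy}, the first inequality gives $V \geq \Lambda$. The function $\psi(t) = I(t)/t^2$, with $\psi(0) = 1/2$, is continuous and increasing on $[0,1]$. So the second inequality, together with (\ref{eq:bad}) and Lemma~\ref{lem:entropy}, gives $\psi(b) M^2 \leq 1$. Combining these bounds with (\ref{eq:MV}), we obtain
\begin{equation}\label{eq:chain}
\Lambda \leq V \leq \gamma_d M^{d-1} \leq \gamma_d \, \psi(b)^{(1-d)/2}.
\end{equation}

If $u > 0$, Lemma~\ref{lem:structure}(a) yields
\[ \lambda((2uN(b),\infty)) \leq e^{-2N(b) \artanh b} < e^{-s}. \]
Comparing with (\ref{eq:mass}), we conclude that
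\begin{equation}\label{eq:final}
g \leq 2uN(b) \leq 2 \gamma_d \sqrt{I(b)} \, \psi(b)^{(1-d)/2} N(b) = \gamma_d \Phi(b).
\end{equation}
If $u = 0$, then $b = 0$, and $e^{-s} \leq e^{-\theta g}$ by (\ref{eq:mass}) and Lemma~\ref{lem:structure}(b). Hence $g \leq s \Lambda/\sqrt2 \leq \gamma_d \Phi(0)$. In both cases $g \leq c_d(s)$. The matching lower bound was obtained in Section~\ref{s:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that $g = c_d(s)$ in the preceding proof. By (\ref{eq:strict}), we are in the case $u > 0$. Moreover, $b$ is a maximum point of $\Phi$, and equality holds throughout (\ref{eq:chain}). From $V = \Lambda$ and Lemma~\ref{lem:entropy},
\[ \sum_{i \in G} \big( v_i^2 - \Lambda^2 I(m_i) \big) + \sum_{i \notin G} v_i^2 = o(r). \]
By (\ref{eq:uniform}), the negative terms here sum to $o(r)$. Fix $\delta > 0$. As $t/H(\theta t)$ is strictly increasing, for large $r$ each $i \in G$ with $v_i > u + \delta$ contributes at least $c_\delta v_i^2$. Let $\delta$ tend to zero slowly, and put $S = \{ i \in G : v_i \leq u + \delta \}$. Then $\sum_{i \notin S} v_i^2 = o(r)$, so that $\#(G \setminus S) = o(r)$. Also $(v_i,m_i) \to (u,b)$ uniformly on $S$. Recalling (\ref{eq:bad}), we get
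\[ \#(S) \sim \frac{r}{I(b)}, \qquad |v - u 1_S| = o(\sqrt r), \qquad |m - b 1_S| = o(\sqrt r). \]
In particular, $M > 0$ and $\langle m, v \rangle \sim MVr = \gamma_d M^d r$. Euler's identity now gives
\[ d \, P_d(m) = \langle m, \nabla P_d(m) \rangle \sim \gamma_d |m|^d. \]
By (\ref{eq:eval}), $P_d$ is $\gamma_d$-Lipschitz on the unit ball. Hence $P_d(1_S/|1_S|) \to 1/\sqrt{d!}$. Permute the variables so that $S = \{1,\dots,n'\}$. Then
\[ \int P K_{n'} \, d\mu = \binom{n'}{d}^{-1/2} P_d(1_S) \longrightarrow 1. \]
Since $\|P\|_2 \leq 1 = \|K_{n'}\|_2$, this implies $\|P - K_{n'}\|_2 \to 0$.
\end{proof}

\subsubsection{}\label{s:last}
The same proof shows how the Gaussian constant is recovered when the influences $\|\partial_i P\|_2^2$ are small. The transition takes place at influences of order $1/r$.

\begin{corollary}\label{cor:inf}
Fix $d \geq 1$ and $s, \tau > 0$. Let $\Delta_d^\tau(r,s)$ be defined as $\Delta_d(r,s)$, with the additional restriction $\max_i \|\partial_i P\|_2^2 \leq \tau/r$. Then
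\[ \lim_{r \to \infty} \frac{\Delta_d^\tau(r,s)}{r^{d/2-1}} = \gamma_d \max \{ \Phi(b) : 0 \leq b \leq 1, \ I(b) \leq \tau/d \}. \]
\end{corollary}

\begin{remark}
The right-hand side tends to the Gaussian constant $\gamma_d \Phi(0)$ as $\tau \to 0$. By (\ref{eq:strict}), it exceeds that constant for every $\tau > 0$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:inf}]
The influences of $K_n$ equal $d/n$. So the lower bound follows from Lemma~\ref{lem:lower} and the left-continuity of $\Phi$. For the upper bound, take $u$ and $b$ from the proof of Theorem~\ref{thm:main}, so that $g \leq \gamma_d \Phi(b)$. We are done if $I(b) \leq \tau/d$. Otherwise, let $b_0 \in (0,b)$ solve $I(b_0) = \tau/d$. Applying (\ref{eq:eval}) to the homogeneous parts of $\partial_i P$, we get
\[ u \leq \frac{\sqrt\tau \, M^{d-1}}{\sqrt{(d-1)!}} \leq \gamma_d \sqrt{I(b_0)} \, \psi(b)^{(1-d)/2}. \]
Both $\psi^{(1-d)/2}$ and $N$ are non-increasing. Thus the first inequality in (\ref{eq:final}) gives $g \leq \gamma_d \Phi(b_0)$.
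\end{proof}

Our proof of Theorem~\ref{thm:main} uses compactness and gives no rate of convergence. We close with a non-asymptotic bound which loses only a universal factor. It comes from inserting a finer moment estimate into the argument of \cite{KS}.

\begin{proposition}\label{prop:uniform}
There is a universal constant $C$ such that, for all $d \geq 1$ and $r \geq 2d$,
\[ \Delta_d(r,1) \leq C \gamma_d (2r)^{\frac d2 - 1} \leq C c_d(1) \, r^{\frac d2 - 1}. \]
\end{proposition}

\begin{proof}
Let $Q$ be a real $k$-homogeneous polynomial with $\|Q\|_2 = 1$ and $1 \leq k < d$, and let $q$ be an even integer. We use the classical bound $\|Q\|_q^q \leq (k!)^{-q/2} \mathcal M$, where $\mathcal M$ is the number of perfect matchings of the complete $q$-partite graph with parts of size $k$ (cf.\ \cite{B} and \cite[Chapter 9]{O}). To see it, replace the coefficients of $Q$ by their absolute values and the variables by Gaussian ones, which can only increase the moment. Wick's formula then has $\mathcal M$ terms, each at most $(k!)^{-q/2}$ by Cauchy--Schwarz.

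By the Kahn--Lov\'asz inequality (see \cite{AF}), a $D$-regular graph on $p$ vertices has at most $(D!)^{p/(2D)}$ perfect matchings. With $D = (q-1)k$, this gives
\[ k! \, \|Q\|_q^2 \leq (D!)^{\frac1{q-1}} \leq (e \sqrt D)^{\frac1{q-1}} \left( \frac De \right)^k \leq C e^{\frac{k}{2q}} \left( \frac De \right)^k. \]
Take for $q$ the least even integer which is at least $2r/k$, and write $2r/k = q(1-t)$. Since $2r/k \geq 4$, we have $0 \leq t \leq \min(2/q, 1/3)$. Hence $e^{-t}/(1-t) \leq e^{t/4} \leq e^{1/(2q)}$. If $\mu(U) \leq e^{-r}$, H\"older's inequality yields
\[ e^r \int_U Q^2 \, d\mu \leq e^{2r/q} \|Q\|_q^2 \leq C \, \frac{(2r)^k}{k!} \left[ e^{\frac1{2q}} \Big( 1 - \frac1q \Big) \frac{e^{-t}}{1-t} \right]^k \leq C \, \frac{(2r)^k}{k!}. \]
The resulting bound also holds for $k = 0$.

Now let $P$ have degree at most $d$, with $\|P\|_2 \leq 1$, and let $U = \{P > a_r\}$. Apply (\ref{eq:tensor}) and (\ref{eq:H}) to $h = (P - a_r)_+$. Then apply the last estimate to the homogeneous parts of each $\partial_i P$, and sum using Cauchy--Schwarz and $\|\nabla P\|_2^2 \leq d$. We obtain
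\[ r e^{-r-1} (a_{r+1} - a_r)^2 \leq 16 \int_U |\nabla P|^2 \, d\mu \leq 16 \, C e^{-r} d \sum_{k<d} \frac{(2r)^k}{k!} \leq 32 \, C e^{-r} \gamma_d^2 (2r)^{d-1}. \]
This proves the first inequality. The second holds because $c_d(1) \geq \gamma_d \Phi(0)$.
\end{proof}

By Stirling's formula, in the range $r \geq 2d$ the factor $C^d$ in (\ref{eq:KS}) can therefore be replaced by a universal multiple of $d^{-1/4} (2e)^{d/2}$. By Theorem~\ref{thm:main}, it cannot be replaced by anything of smaller order.

\end{document}
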